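# Model selection for the spectrum of an arbitrary stationary Gaussian sequence

Claude

*Autonomous unpublished manuscript*

We estimate the spectral measure of a stationary Gaussian sequence from $n$ consecutive observations, making no assumption on this measure. The loss is a finite-sample version of the truncated log-spectral distance. We prove that any two spectra can be separated by a test which remains valid on balls whose radius is proportional to their distance. No such test exists for general Gaussian vectors; it exists here because a few unwanted eigenvalues of a Toeplitz form can always be removed by a short filter. We deduce an oracle inequality for any countable collection of models of finite metric dimension, with a universal constant and no logarithmic loss. It covers irregular piecewise polynomials of arbitrary dynamic range. It also yields the minimax rate on Besov balls in the presence of a growing number of poles, zeros and spectral lines at unknown frequencies.

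*Keywords:* adaptive estimation; long-memory process; oracle inequality; robust test; spectral measure; Toeplitz form

## 1. Introduction

This paper is concerned with the adaptive estimation of the spectral measure $\mu$ of a stationary Gaussian sequence when nothing is known about $\mu$. The measure may have atoms or a singular part, and its density may be unbounded or vanish on intervals. Given models $S_m$ with dimensions $D_m$ and weights $L_m$, we build an estimator $\tilde\mu$ such that, for every $n$ and every $\mu$,

$$
\mathrm E\,\Delta(\mu,\tilde\mu)\le C\inf_m\Big[\inf_{\nu\in S_m}\Delta(\mu,\nu)+D_m+L_m\Big]. \tag{1}
$$

Here $C$ is a numerical constant and $\Delta=\sum_{i=1}^n\min(1,\ln^2\lambda_i)$, where the $\lambda_i$ are the eigenvalues of one covariance matrix relative to the other.

For independent observations, inequalities of this generality come from the theory of Le Cam (1973) and Birgé (1983; 2006); see also Baraud *et al.* (2017). That theory rests on the existence of tests between Hellinger balls. Our main task is to construct the corresponding tests for stationary Gaussian sequences.

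Our starting point is the work of Comte (2001), who brought model selection to spectral analysis with peaks and long memory in view. Her $L_2$ oracle inequality holds for summable covariances, with a penalty proportional to $\|f\|_\infty^2$, where $f$ is the spectral density. For long memory, she treats trigonometric models and one pole $|\omega|^{-2\alpha}$ with $\alpha<1/4$.

Other results also restrict the true spectrum. The tests of Birgé (1983) for Gaussian sequences, used by Ghosal and van der Vaart (2007), require a bound on $|\ln f|$ and some regularity. Boundedness and regularity are also assumed for thresholding by Bigot *et al.* (2009), for aggregation by Butucea *et al.* (2016) and for asymptotic equivalence by Golubev *et al.* (2010). Rousseau *et al.* (2012) allow one singularity at the origin, and Hidalgo and Soulier (2004) locate one unknown pole. Lecestre (2023) extends $\rho$-estimation to dependent data by comparison with independent samples, which is suited to mixing processes. We know of no earlier oracle inequality of the form (1) that is valid for all spectral measures.

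Several of our tools are borrowed. Proposition 1 is a finite form of the classical definitization of indefinite Toeplitz forms (Iohvidov and Krein 1959). Lemma 5.1 bounds a supremum by counting dimensions of polynomials, in the spirit of Barvinok (2002); it concerns the sequences studied in white noise by Ostrovskii (2024). The passage from tests to an estimator adapts Birgé (2006) and Lepskii (1991). The new ingredient is the test, which uses filters in two ways. Long filters isolate the part of the sample on which two spectra differ by a given factor. Short filters, chosen from the data, remove the effect of misspecification.

Section 2 describes the loss, the models and the estimator. Section 3 states the general theorems and shows that stationarity and the finite-sample form of the loss are both needed. Section 4 gives an application to long memory, in the usual log-spectral distance. The proofs are in Section 5 and the Appendix.

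## 2. The framework

### 2.1. The model

Throughout, $n\ge2$. The letters $C,c$ denote positive constants, which are numerical unless arguments are shown. A *spectral measure* is a finite non-negative symmetric measure $\mu$ on the circle, and $T_n(\mu)=(\int e^{i(j-k)\omega}d\mu)_{0\le j,k<n}$. An even integrable function $f\ge0$ is identified with $f\,d\omega/2\pi$. Integrals of functions, and the $L_2$-norm $\|\cdot\|$, refer to $d\omega/2\pi$.

Let $\mathcal P_d$ be the space of real polynomials of degree less than $d$, with $\mathcal P_d=\{0\}$ for $d\le0$. Through their coefficients, a vector $x\in\mathbb R^n$ defines a linear form $x(\varphi)$ on $\mathcal P_n$, and a symmetric matrix $A$ defines a quadratic form $A[\varphi]$. Thus $T_n(\mu)[\varphi]=\int|\varphi(e^{i\omega})|^2d\mu$.

Let $\mathcal F_k=\mathcal P_{k+1}\setminus\{0\}$ be the set of *filters* of order $k$. For $q\in\mathcal F_{n-d}$, restricting $x$ to $q\mathcal P_d$ amounts to keeping $d$ consecutive outputs of the filter $q$. Put

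$$
\mathcal E_{d,k}=\{x\in\mathbb R^d:\ x\text{ vanishes on }h\mathcal P_{d-k}\text{ for some }h\in\mathcal F_k\}.
$$

This closed cone consists of the sequences obeying some linear recurrence of order $k$.

**Assumption 1.** *We observe $X=Y+Z$, where $Y\sim N(0,T_n(\mu))$ for some spectral measure $\mu$, and $Z$ takes values in $\mathcal E_{n,\ell}$ for some integer $\ell\ge0$.*

Both $\mu$ and $\ell$ are unknown.

**Remark 2.1.** The centred case is $\ell=0$, and an unknown mean is covered by $\ell=1$. More generally, $Z$ may contain a polynomial trend and sinusoids of arbitrary amplitudes and frequencies. It may depend on $Y$ in any way.

Stationarity enters through the following fact, proved in the Appendix.

**Proposition 1.** *If a real symmetric $n\times n$ Toeplitz matrix has at most $k<n$ negative eigenvalues, then it is non-negative on $q\mathcal P_{n-k}$ for some $q\in\mathcal F_k$.*

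### 2.2. The loss

For positive semi-definite $A$ and $B$, let $N_{A,B}(t)$ be the number of positive eigenvalues of $A-e^tB$, and set

$$
\Delta(A,B)=\int_0^1 2t\,\{N_{A,B}(t)+N_{B,A}(t)\}\,dt .
$$

If $B$ is invertible, this equals $\sum_i\min(1,\ln^2\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $B^{-1}A$. Clearly $N_{A,B}(1)\le\Delta(A,B)$, and $\Delta$ does not increase when both forms are restricted to a subspace. The number of positive eigenvalues is subadditive, so $N_{A,A'}(t)\le N_{A,B}(t/2)+N_{B,A'}(t/2)$. Hence

$$
\Delta(A,A')\le4\Delta(A,B)+4\Delta(B,A'). \tag{2}
$$

We write $\Delta(\mu,\nu)=\Delta(T_n(\mu),T_n(\nu))$. Then $\Delta/n$ is a finite-sample version of the squared distance

$$
\rho(f,g)=\int\min\{1,\ln^2(f/g)\}.
$$

To make this precise, let $\mathcal R_d=\{|q(e^{i\omega})|^2/|h(e^{i\omega})|^2:\ q,h\in\mathcal F_d\}$, with no condition on the roots.

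**Proposition 2.** (a) *For $q\in\mathcal F_d$ and all $\mu,\nu$, $\ |\Delta(|q|^2\mu,|q|^2\nu)-\Delta(\mu,\nu)|\le2d$.*

(b) *For integrable $f,g\in\mathcal R_d$, $\ |\Delta(f,g)-n\rho(f,g)|\le12d$.*

**Remark 2.2.** Up to numerical factors, $\Delta$ is the sum of the squared Hellinger distances between the coordinates, in a basis which diagonalizes both matrices. This is the loss used for independent observations. Here the basis depends on the pair, so the theory for independent observations does not apply.

### 2.3. The collections of models

The overall scale will be estimated at no cost. We therefore put $\bar\Delta(\mu,\nu)=\inf_{a>0}\Delta(\mu,a\nu)$ and $\bar\Delta(\mu,S)=\inf_{\nu\in S}\bar\Delta(\mu,\nu)$.

A *model* is any non-empty set $S$ of spectral measures. We say that it has *dimension at most* $D\ge1$ if there is a countable set $\mathcal N$ of spectral measures with invertible matrices $T_n$, called its net, such that:

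- every $\nu\in S$ satisfies $\bar\Delta(\nu,\mathcal N)\le D$;
- $\operatorname{card}\{\nu'\in\mathcal N:\bar\Delta(\nu,\nu')\le x\}\le(ex/D)^D$ for every spectral measure $\nu$ and every $x\ge D$.

This is a metric dimension in the sense of Le Cam. The second condition holds as soon as $\operatorname{card}\mathcal N\le e^D$.

**Assumption 2.** *The collection $(S_m)_{m\in\mathcal M}$ is countable, $S_m$ has dimension at most $D_m$ with net $\mathcal N_m$, and the weights $L_m$ satisfy $\sum_me^{-L_m}\le1$.*

Here are two examples.

(GP) *General piecewise polynomials.* The model $G_{D,r}$ consists of the non-zero even functions $g\ge0$ which are polynomials of degree at most $r$ on each interval of some partition of $[0,\pi]$ into at most $D$ intervals, with knots in $(\pi/n)\mathbb Z$.

(R) *Rational spectra.* For $1\le d\le n$, the model consists of the integrable elements of $\mathcal R_d$.

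**Proposition 3.** (a) *$G_{D,r}$ has dimension at most $C(r)D\ln n$.*

(b) *For $1\le d\le n$, there is a set $\mathcal R_d^*\subset\mathcal R_d$ of at most $n^{Cd}$ bounded functions such that every $g\in\mathcal R_d$ satisfies $\rho(g,ag^*)\le C/n$ for some $a>0$ and $g^*\in\mathcal R^*_d$. The model* (R) *has dimension at most $Cd\ln n$.*

### 2.4. The procedure

For a positive definite Toeplitz matrix $A$ and a subspace $V\subset\mathcal P_n$, let

$$
Q_A(V)=\sup_{\varphi\in V}\{2X(\varphi)-A[\varphi]\}.
$$

If $X\sim N(0,A)$, this is a $\chi^2$ variable with $\dim V$ degrees of freedom. Its version *trimmed at level $k$* is

$$
R_A^k(q\mathcal P_d)=\inf_{h\in\mathcal F_k}Q_A(qh\mathcal P_{d-k}),\qquad q\in\mathcal F_{n-d}.
$$

First, we compare two positive definite Toeplitz matrices $A$ and $B$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A^{-1}B$. For $1\le d\le n$, Proposition 1 gives a space $W_d=q\mathcal P_d$, with $q\in\mathcal F_{n-d}$, on which $B\ge\lambda_dA$. We fix one such space, the same for all pairs $(aA,bB)$ with $a,b>0$, and we put $W_0=\{0\}$.

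Let $J$ be the least integer with $4^J\ge n$. For $1\le j\le J$, set

$$
\varepsilon_j=2^{-j},\qquad d_j=N_{B,A}(\varepsilon_j),\qquad V_j=W_{d_j},\qquad\sigma=\sigma(A,B)=\sum_{j=1}^J\varepsilon_j^2d_j .
$$

Call the pair $(A,B)$ *oriented* if $\sigma(A,B)\ge\sigma(B,A)$. Since $\int_0^12tN_{B,A}(t)\,dt\le n\varepsilon_J^2+3\sigma(A,B)$, an oriented pair satisfies

$$
\Delta(A,B)\le2+6\sigma. \tag{3}
$$

For an oriented pair we say that, at level $k$,

$$
\begin{aligned}
A\text{ is rejected if }&\ \sum_j\varepsilon_j\{R_A^k(V_j)-d_j\}\ge\sigma/2,\\
B\text{ is rejected if }&\ \sum_j\varepsilon_je^{\varepsilon_j}\{R_B^k(V_j)-d_j\}\le-\sigma/2 .
\end{aligned}\tag{4}
$$

As $B\ge e^{\varepsilon_j}A$ on $V_j$, we have $R_A^k(V_j)\ge e^{\varepsilon_j}R_B^k(V_j)$. The first sum in (4) therefore exceeds the second by at least $\sum_j\varepsilon_j(e^{\varepsilon_j}-1)d_j\ge\sigma$. Thus *at least one of $A$ and $B$ is always rejected.*

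Second, we select a candidate, identifying measures with their matrices. For integers $k\ge1$, let

$$
\mathcal C_k=\{e^{j/\sqrt n}\nu:\ j\in\mathbb Z,\ \nu\in\mathcal N_m,\ D_m+L_m\le k\}.
$$

Let $\kappa$ be a numerical constant, fixed in Section 5.3. An element of $\mathcal C_k$ is *$k$-admissible* if it is not rejected at level $k$ in any oriented pair of elements of $\mathcal C_k$ with $\sigma\ge\kappa k$. For $\nu\in\bigcup_k\mathcal C_k$, define the contrast

$$
k(\nu)=\min\{k:\ \nu\text{ is }k'\text{-admissible for all }k'\ge k\}.
$$

It is finite because $\sigma\le n/3$. The estimator $\tilde\mu$ is the first minimizer of $k(\cdot)$ in a fixed enumeration, and $\hat k=k(\tilde\mu)$.

## 3. General theorems

### 3.1. Tests between balls

**Theorem 1.** *There is a numerical constant $c>0$ with the following property. Let $\nu_0,\nu_1$ be spectral measures with invertible matrices $T_n$, and let $\delta=\Delta(\nu_0,\nu_1)$. There is a test $\psi(X)\in\{0,1\}$ such that, under Assumption* 1 *and for $i=0,1$,*

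$$
\Delta(\mu,\nu_i)+\ell\le c\delta\quad\Longrightarrow\quad\mathrm P(\psi\ne i)\le3e^{-c\delta}.
$$

**Remark 3.1.** The theorem is false if the true covariance is not Toeplitz. Take $X\sim N(0,aI+vv^\top)$ with $a\in\{1,e\}$ and $v\in\mathbb R^n$. Then $\Delta(aI+vv^\top,aI)\le1$, whereas $\Delta(I,eI)=n$. If $v$ is drawn from $N(0,\tau I)$, the law of $X$ is the mixture of $N(0,(a+\tau g^2)I)$ over a standard normal $g$. The total variation distance between the two mixtures tends to $0$ as $\tau\to\infty$. So, for every test, the two maximal error probabilities add up to at least $1$.

### 3.2. The oracle inequality

**Theorem 2.** *Suppose that Assumptions* 1 *and* 2 *hold. For every $x\ge0$, with probability at least $1-e^{-x}$,*

$$
\Delta(\mu,\tilde\mu)+\hat k\le C\inf_{m\in\mathcal M}\big[\bar\Delta(\mu,S_m)+D_m+L_m\big]+C(\ell+x),
$$

*where $C$ is a numerical constant. In particular,*

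$$
\mathrm E\big[\Delta(\mu,\tilde\mu)+\hat k\big]\le C\inf_{m\in\mathcal M}\big[\bar\Delta(\mu,S_m)+D_m+L_m\big]+C\ell. \tag{5}
$$

No norm of $\mu$, mixing coefficient or condition number appears in the procedure or in the bound. Adding $s$ atoms to a measure changes $T_n$ by a positive semi-definite matrix of rank at most $s$, and so moves the measure by at most $s$ in $\Delta$. By (2), unmodelled spectral lines therefore cost only a constant each, whatever their amplitudes.

**Remark 3.2.** One cannot replace $\Delta$ by $n\rho$ in (5), even for the single model of white noises. Let $f_a=a+\tau\mathbb 1_{[-\eta,\eta]}$ with $a\in\{1,e\}$. Then $\rho(f_a,a)\le\eta/\pi$ and $\rho(f_1,f_e)\ge1-\eta/\pi$. As $\tau\to\infty$, both laws of $Y/\sqrt\tau$ converge in total variation to the same non-degenerate Gaussian law. Hence, for any estimator and any small $\eta$, one of these densities gives a $\rho$-risk of at least $1/5$. This is the effect of leakage, which $\Delta$ takes into account.

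**Remark 3.3.** Like other estimators based on tests, $\tilde\mu$ is a theoretical construction. We claim neither an efficient algorithm nor a small value of $C$. Our loss measures relative error, so (5) does not imply an $L_2$ bound.

### 3.3. Irregular partitions

Apply Theorem 2 and Proposition 3(a) with the weights $L_{D,r}=D+r+1$.

**Corollary 3.** *Under Assumption* 1*, the estimator built on the collection* (GP) *satisfies*

$$
\mathrm E\,\frac{\Delta(\mu,\tilde\mu)}n\le C\inf_{D\ge1,\,r\ge0}\Big[\frac{\bar\Delta(\mu,G_{D,r})}n+C(r)\frac{D\ln n}n\Big]+C\frac\ell n .
$$

The corresponding variance term in Comte (2001), for the $L_2$ loss, is of order $\|f\|_\infty^2D\ln^2(n)/n$. Here the heights of the peaks play no role. The models (R) may be added to the collection, with variance terms of order $d\ln(n)/n$.

## 4. The long-memory case

We now derive a bound in the loss $\rho$, which does not depend on $n$. Let $\|\cdot\|_{\beta,p}$ be the norm of the periodic Besov space $\mathcal B_{\beta,p,\infty}$. Consider integrable densities of the form

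$$
f(\omega)=a\,u^2(\omega)\prod_{j=1}^s|1-z_je^{i\omega}|^{-2\alpha_j},\qquad a>0,\quad|z_j|\le1,\quad|\alpha_j|\le1, \tag{6}
$$

where $u\ge1$ is even, the $\alpha_j$ are real, and the family $(z_j,\alpha_j)_{j\le s}$ is invariant under conjugation. The $z_j$ may coincide or be arbitrarily close. This covers fractional and seasonal long memory over the whole stationary range, zeros of any order, and ARMA peaks of any sharpness.

**Theorem 4.** *There is a collection of models, depending on $n$ only, whose estimator has a density $\tilde f$ with the following property. Let $1\le p\le\infty$, $\beta>(1/p-1/2)_+$, $R>0$ and $s\ge1$. Suppose that Assumption* 1 *holds with $\ell\le s$. Suppose also that $\mu$ is the sum of at most $s$ atoms and of a density* (6) *with $\|u\|_{\beta,p}\le R$. Then*

$$
\mathrm E\,\rho(f,\tilde f)\le C(\beta,p)\Big[R^{2/(2\beta+1)}n^{-2\beta/(2\beta+1)}+\frac{s\ln^3n}n\Big].
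$$

**Remark 4.1.** The first term is the classical minimax rate for smooth spectral densities without singularities (Bentkus 1985; Comte 2001, Remark 3.1). It is kept, with no logarithmic factor, as long as $s\le n^{1/(2\beta+1)}/\ln^3n$. The bound is uniform in the locations, exponents and amplitudes; in particular, it does not deteriorate as a memory parameter tends to $1/2$. We do not claim that the power of $\ln n$ in the second term is optimal.

**Remark 4.2.** For $p<2$, Comte's Corollary 4 requires $\beta$ to exceed a threshold larger than $1/p-1/2$. Theorem 4 holds whenever the Besov ball is compact in $L_2$, even if it contains unbounded functions.

## 5. Proofs

### 5.1. A Bernstein-type inequality

The first lemma controls the effect of choosing a filter from the data.

**Lemma 5.1.** *Let $k\ge1$, let $\mathcal K\subset\mathcal E_{d,k}$ be compact, and let $\eta$ be a centred Gaussian vector with $\operatorname{var}\langle\eta,v\rangle\le e$ for all $v\in\mathcal K$. If $y\ge k\ln\{e\max(1,d/k)\}$, then*

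$$
\mathrm P\Big(\sup_{v\in\mathcal K}\langle\eta,v\rangle^2>Cy\Big)\le e^{-y}.
$$

**Proof.** Since $\mathcal E_{d,k}=\mathbb R^d$ for $k\ge d$, we may assume $k\le d$. Put $b=\lceil y\rceil\ge k$. Let $\mathcal H$ be the space of restrictions to $\mathcal K$ of homogeneous polynomials of degree $2b$, and let $H=\dim\mathcal H$. We first show that $H\le e^{Cb}$.

The annihilator of $h\mathcal P_{d-k}$ has dimension $k$ and depends continuously on $h\in\mathcal F_k$. When $h$ has $k$ simple roots $z_i$, its elements have the form

$$
v_j=\sum_{i=1}^kc_iz_i^j,\qquad0\le j<d, \tag{7}
$$

with complex $c_i$. So a polynomial which vanishes identically after the substitution (7) vanishes on $\mathcal E_{d,k}$.

The substitution produces polynomials which are invariant under permutations of the pairs $(c_i,z_i)$. They have degree $2b$ in $c$ and degree at most $2bd$ in $z$. Hence $H$ is at most the number of orbits of such monomials. Each orbit contains a monomial whose $z$-exponents satisfy $j_1\le\dots\le j_k$. The positive integers $j_i+i$ are then strictly increasing, with sum at most $3bd$, which leaves at most $(3bd)^k/k!^2$ choices. There are at most $2^{2b+k}$ choices for the $c$-exponents. Therefore

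$$
H\le2^{2b+k}(3e^2)^k(b/k)^k(d/k)^k\le e^{Cb}.
$$

Take a basis $(\Phi_i)$ of $\mathcal H$, and points $v^{(1)},\dots,v^{(H)}\in\mathcal K$ maximizing $|\det(\Phi_i(v^{(j)}))|$. By Cramer's rule, $\sup_{\mathcal K}|\Phi|\le\sum_j|\Phi(v^{(j)})|$ for all $\Phi\in\mathcal H$. With $\Phi=\langle\eta,\cdot\rangle^{2b}$, this gives

$$
\mathrm E\sup_{v\in\mathcal K}\langle\eta,v\rangle^{2b}\le H(2eb)^b\le(Cb)^b .
$$

Markov's inequality ends the proof. $\square$

**Proposition 4.** *Suppose that Assumption* 1 *holds, and put $T=T_n(\mu)$. Let $A$ be a positive definite Toeplitz matrix, and let $k\ge1$ be an integer with $k\ge\Delta(T,A)+\ell$. For $1\le j\le J$, fix $V_j=q_j\mathcal P_{d_j}$, with $0\le d_j\le n$ and $q_j\in\mathcal F_{n-d_j}$, and fix $a_j\in[0,2\varepsilon_j]$. Put $\sigma=\sum_j\varepsilon_j^2d_j$. Then, for $k\le x\le\sigma$,*

$$
\mathrm P\Big(\Big|\sum_ja_j\{R_A^k(V_j)-d_j\}\Big|>C_0\sqrt{\sigma x}\Big)\le3e^{-x},
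$$

*where $C_0\ge1$ is a numerical constant.*

**Proof.** *Removing the misspecification.* Let $k_0=k-\ell$, so that $k_0\le\sigma<n$. The Toeplitz matrix $eA-T$ has $N_{T,A}(1)\le k_0$ negative eigenvalues. By Proposition 1, there is a deterministic $h_*\in\mathcal F_{k_0}$ such that $T\le eA$ on $W=h_*\mathcal P_{n-k_0}$.

Give $W$ the inner product defined by $A$. On $W$ we can write $Y(\varphi)=\langle\xi,\varphi\rangle_A$, where $\xi$ is a centred Gaussian vector of $W$ with covariance operator $\Gamma\le eI$. On $[0,e]$ we have $(\lambda-1)^2\le3\min(1,\ln^2\lambda)$, and restriction does not increase $\Delta$. The Hilbert–Schmidt norm therefore satisfies

$$
\|\Gamma-I\|_{HS}^2\le3k. \tag{8}
$$

Let $\Pi_j$ be the orthogonal projection onto $U_j=q_jh_*\mathcal P_{d_j-k_0}\subset W$. Write $Q^Y_A$ for $Q_A$ computed from $Y$, so that $Q_A^Y(U_j)=\|\Pi_j\xi\|_A^2$. Define

$$
G_j=\sup_{h'\in\mathcal F_{k+\ell}}\big\{Q_A^Y(U_j)-Q_A^Y(q_jh_*h'\mathcal P_{d_j-2k})\big\}.
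$$

We claim that

$$
\|\Pi_j\xi\|_A^2-G_j\le R_A^k(V_j)\le\|\Pi_j\xi\|_A^2. \tag{9}
$$

Indeed, for each outcome there is $h_0\in\mathcal F_\ell$ such that $X=Y$ on $h_0\mathcal P_{n-\ell}$. The upper bound follows by taking $h=h_*h_0$ in the definition of $R_A^k$. For the lower bound, note that for every $h\in\mathcal F_k$ the space $q_jh\mathcal P_{d_j-k}$ contains $q_jh_*(h_0h)\mathcal P_{d_j-2k}$, on which $X=Y$.

*The quadratic term.* Let $M=\sum_ja_j\Pi_j$. The rank of $\Pi_j$ lies between $d_j-k$ and $d_j$. Hence $0\le M\le2I$, $\ |\operatorname{tr}M-\sum_ja_jd_j|\le2k$, and

$$
\|M\|_{HS}^2\le2\sum_ia_id_i\sum_{j\ge i}a_j\le16\sigma .
$$

By (8), $|\operatorname{tr}(M\Gamma)-\operatorname{tr}M|\le4\sqrt{3\sigma k}$.

Lemma 1 of Laurent and Massart (2000) states that, for independent standard normal $g_i$ and weights $w_i\ge0$, we have $|\sum w_i(g_i^2-1)|\le2|w|_2\sqrt x+2|w|_\infty x$ with probability at least $1-2e^{-x}$. We apply it to the eigenvalues of $\Gamma^{1/2}M\Gamma^{1/2}$, for which $|w|_2\le4e\sqrt\sigma$ and $|w|_\infty\le2e$. Since $k\le x\le\sigma$, we obtain, with the same probability,

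$$
\Big|\sum_ja_j(\|\Pi_j\xi\|_A^2-d_j)\Big|\le C\sqrt{\sigma x}. \tag{10}
$$

*The trimming term.* Let $d=d_j-k_0$ and $k'=k+\ell$, so that $k\le k'\le2k$ and $d-k'=d_j-2k$. If $d\le0$, then $G_j=0$. Otherwise, identify $U_j$ with $\mathcal P_d$, and let $A'$ and $Y'$ be the matrix and the vector induced by $A$ and $Y$.

By Pythagoras' theorem, $G_j$ is the supremum of $Y'(\varphi)^2$ over those $\varphi$ with $A'[\varphi]=1$ which are $A'$-orthogonal to some $h'\mathcal P_{d-k'}$. This last condition means that $v=A'\varphi$ belongs to $\mathcal E_{d,k'}$. Moreover, $Y'(\varphi)=\langle A'^{-1}Y',v\rangle$ has variance at most $e$. Since $d\le4^j\sigma$, Lemma 5.1 applies with

$$
y_j=x+j+2k\ln(4^je\sigma/k).
$$

Outside an event of probability at most $\sum_je^{-y_j}\le e^{-x}$, we get

$$
\sum_ja_jG_j\le C\sum_j2^{-j}y_j\le C\{x+k\ln(e\sigma/k)\}\le C\sqrt{\sigma x}. \tag{11}
$$

The result follows from (9), (10) and (11). $\square$

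The sample size does not appear in (11). The filter $q_j$ has replaced the sample by one of length $d_j$, and this is what avoids a factor $\ln n$.

### 5.2. Proof of Theorem 1

Put $c_0=1/(9C_0^2)$. Both families of weights in (4) are bounded by $2\varepsilon_j$. So Proposition 4, with $x=c_0\sigma$, shows that for either member $A$ of an oriented pair,

$$
\Delta(T,A)+\ell\le k\le c_0\sigma\quad\Longrightarrow\quad\mathrm P(A\text{ is rejected at level }k)\le3e^{-c_0\sigma}. \tag{12}
$$

Let $c=c_0/24$. The theorem is trivial if $c\delta\le1$. Otherwise, orient the pair formed by $\nu_0$ and $\nu_1$, and take $k=\lceil c\delta\rceil$. By (3), $\sigma\ge\delta/12$, so that $k\le2c\delta\le c_0\sigma$.

Set $\psi=1$ if $\nu_0$ is rejected at level $k$, and $\psi=0$ otherwise. In the latter case $\nu_1$ is rejected. Thus $\psi\ne i$ implies that $\nu_i$ is rejected, and (12) applies. $\square$

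### 5.3. Proof of Theorem 2

We first show that, if the numerical constant $\kappa\ge1/c_0$ is large enough, then

$$
A\in\mathcal C_k,\quad k\ge\Delta(T,A)+\ell\quad\Longrightarrow\quad\mathrm P(A\text{ is not }k\text{-admissible})\le e^{-k}. \tag{13}
$$

Let $y=2^i\kappa k$ with $i\ge0$. Consider the $B\in\mathcal C_k$ which form with $A$, in either order, an oriented pair with $y\le\sigma<2y$. By (3), $\Delta(A,B)\le14y$. At most $e^k$ models have $L_m\le k$, and $(ex/D)^D\le e^{2\sqrt{Dx}}$. So these $B$ lie on at most $\exp(3\sqrt{14ky})$ rays $\{b\nu:b>0\}$.

On a given ray, the event that $A$ is rejected depends on $B$ only through the orientation and the vector $(d_j)$. We count these events in two cases.

- If $n>112y$, any two such points $e^{j/\sqrt n}\nu$ and $e^{j'/\sqrt n}\nu$ satisfy $\min\{n,(j-j')^2\}\le112y$, by (2). There are then at most $1+\sqrt{112y}$ of them.
- If $n\le112y$, we use the fact that, for a given orientation, all the $d_j$ are monotone in $b$ in the same direction. The vector $(d_j)$ then takes at most $nJ+1$ values.

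In both cases there are at most $Cy^2$ distinct events per ray. By (12), the probability in (13) is at most

$$
\sum_{y=2^i\kappa k,\ i\ge0}Cy^2\exp\big\{-\big(c_0-3\sqrt{14/\kappa}\big)y\big\}.
$$

For $\kappa$ large enough this is at most $e^{-k}$ for every $k\ge1$, which proves (13).

Now fix $m$. Rounding a scale factor to the grid $e^{\mathbb Z/\sqrt n}$ moves a measure by at most $1$ in $\Delta$. By (2), there is therefore $A\in\mathcal C_{\lceil D_m+L_m\rceil}$ with

$$
\Delta(T,A)\le C\{\bar\Delta(\mu,S_m)+D_m\}.
$$

Let $k_1=\lceil\Delta(T,A)+\ell+D_m+L_m+x\rceil\ge1+x$. By (13),

$$
\mathrm P(k(A)>k_1)\le\sum_{k\ge k_1}e^{-k}\le e^{-x}.
$$

Suppose that $k(A)\le k_1$. Then $\hat k\le k_1$, and both $A$ and $\tilde\mu$ are $k_1$-admissible. One member of an oriented pair is always rejected, so their pair must have $\sigma<\kappa k_1$. By (2) and (3),

$$
\Delta(\mu,\tilde\mu)+\hat k\le4\Delta(T,A)+4(2+6\kappa k_1)+k_1\le Ck_1 .
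$$

It remains to choose $m$ within a factor $2$ of the infimum, and to integrate in $x$ to obtain (5). $\square$

### 5.4. Proof of Theorem 4

We use three lemmas, proved in the Appendix. An *even rational function of degree $d$* is a bounded ratio of two real polynomials of degree at most $d$ in $\cos\omega$. If it is non-zero, its square belongs to $\mathcal R_{2d}$.

**Lemma 5.2.** *Let $w=\prod_{j\le s}|1-z_je^{i\omega}|^{2\theta_j}$ be even, with $s\le n$, $|z_j|\le1$ and $\theta_j\in[0,1]$. For even real $u,v\in L_2$ with $u\ge1$,*

$$
\Delta(u^2w,v^2w)\le Cn\|u-v\|^2 .
$$

**Lemma 5.3.** *Let $1\le p\le2$, $\gamma>1/p-1/2$ and $d\ge1$. There is a set $\mathcal V(\gamma,p,d)$ of at most $e^d$ even rational functions of degree $Cd$ such that every even real $u$ with $\|u\|_{\gamma,p}\le1$ lies within $L_2$-distance $C(\gamma,p)d^{-\gamma}$ of this set.*

**Lemma 5.4.** *For $\theta\in[0,1]$, there is a ratio $\psi_\theta$ of two polynomials, with non-negative coefficients and degrees at most $C\ln^2n$, such that $|\psi_\theta(y)/y^\theta-1|\le n^{-2}$ on $[n^{-6},5]$.*

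We also use a standard splitting. Write $u=u_d^-+u_d^+$, where $u_d^-$ is the sum of the Littlewood–Paley blocks of $u$ with $2^j\le d$. This is a trigonometric polynomial of degree at most $2d$. For $p'\le p$ and $\gamma<\beta<\gamma'$,

$$
\|u_d^+\|_{\gamma,p'}\le C'd^{\gamma-\beta}\|u\|_{\beta,p},\qquad\|u_d^-\|_{\gamma',p'}\le C'd^{\gamma'-\beta}\|u\|_{\beta,p}, \tag{14}
$$

where $C'$ depends on the indices only. The left-hand sides may have any third Besov index, and $p'<1$ is allowed.

*The collection.* Enumerate by $i=1,2,\dots$ the rational triples $(p',\gamma,\gamma')$ with $1\le p'\le2$ and $1/p'-1/2<\gamma<\gamma'$. For $d\ge1$ and $1\le d'\le n$, let $S_{i,d,d'}$ consist of the non-zero functions

$$
(d^\gamma v_1+d^{\gamma'}v_2)^2g,\qquad v_1\in\mathcal V(\gamma,p',d),\quad v_2\in\mathcal V(\gamma',p',d),\quad g\in\mathcal R_{d'}^* .
$$

Each model is finite and serves as its own net. We take $L_m=i+d+d'$ and $D_m=\lceil C(d+d'\ln n)\rceil$, with $C$ so large that $\operatorname{card}S_m\le e^{D_m}$ and $S_m\subset\mathcal R_{D_m}$. Then Assumption 2 holds, and $\tilde f\in\mathcal R_{\hat k}$.

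*The smooth factor.* From now on, constants may depend on $\beta$ and $p$. The approximation argument is invariant under scaling, so we write it for $a=1$. Choose a triple with $p'\le p$ and $\gamma<\beta<\gamma'$. Put

$$
d=\lceil(nR^2)^{1/(2\beta+1)}\rceil,\qquad d'=\lceil C_1s\ln^2n\rceil,
$$

with $C_1$ a large numerical constant. Since $\rho\le1$, we may assume that $(d+d')/n$ is below any fixed constant.

By (14) and Lemma 5.3, some multiple $v$ of a function $d^\gamma v_1+d^{\gamma'}v_2$ satisfies

$$
n\|u-v\|^2\le CnR^2d^{-2\beta}\le Cd. \tag{15}
$$

In particular $v\ne0$. Since $u\ge1$, we also have $\rho(u^2,v^2)\le C\|u-v\|^2$.

*The singular factor.* Put $x_j=|1-z_je^{i\omega}|^2$. Then $\prod_{\alpha_j>0}x_j=|q|^2$ for some $q\in\mathcal F_s$, and $|q|^2f=u^2w$, where $w=\prod_jx_j^{\theta_j}$ with $\theta_j\in[0,1]$. Define

$$
w_1=\prod_j(x_j+n^{-6})^{\theta_j},\qquad w_2=\prod_j\psi_{\theta_j}(x_j+n^{-6}).
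$$

The set where some $x_j\le n^{-4}$ has measure at most $Cs/n^2$. Outside it, $0\le\ln(w_1/w)\le s/n^2$. Hence $\rho(w,w_1)\le C/n$.

By the Fejér–Riesz theorem, $w_1$ is a multiple of a weight of the form considered in Lemma 5.2. That lemma, applied to the functions $1$ and $(w/w_1)^{1/2}$, gives $\Delta(w_1,w)\le Cn\rho(w,w_1)\le C$. By Lemma 5.4, $|\ln(w_2/w_1)|\le2/n$ everywhere. Therefore

$$
\Delta(w,w_2)+n\rho(w,w_2)\le C. \tag{16}
$$

The function $w_2$ is a ratio of positive even trigonometric polynomials of degree at most $Cs\ln^2n$, with $C$ numerical. So $w_2/|q|^2\in\mathcal R_{d'}$. By Proposition 3(b), some multiple $g$ of an element of $\mathcal R_{d'}^*$ satisfies $\rho(w_2,|q|^2g)\le C/n$.

*Conclusion.* Let $f^*=v^2g$, which is a multiple of an element of $S_{i,d,d'}$. The preceding bounds give $n\rho(f,f^*)\le Cd$. Moreover,

$$
\Delta(u^2w,v^2w)\le Cd,\qquad\Delta(v^2w,v^2w_2)\le Cd,\qquad\Delta(v^2w_2,|q|^2f^*)\le C(d+d').
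$$

The first bound comes from Lemma 5.2 and (15). The second comes from (16) and Proposition 2(a), applied to the denominator and then to the numerator of $v^2$. The third comes from Proposition 2(b).

We combine them by (2), remove the factor $|q|^2$ by Proposition 2(a), and use $\Delta(\mu,f)\le s$. This gives $\Delta(\mu,f^*)\le C(d+d')$. By Theorem 2 and (2),

$$
\mathrm E[\Delta(f^*,\tilde f)+\hat k]\le C(d+d'\ln n).
$$

Finally, Proposition 2(b) gives $n\rho(f^*,\tilde f)\le\Delta(f^*,\tilde f)+C(d+d'+\hat k)$. Hence $n\,\mathrm E\rho(f,\tilde f)\le C(d+d'\ln n)$, which is the stated bound. $\square$

## Appendix

**Proof of Proposition 1.** Real symmetric Toeplitz matrices $A$ correspond linearly and bijectively to linear forms $\Lambda$ on $\mathcal P_n$, through $A[\varphi]=\Lambda(F)$, where $F(z+1/z)=\varphi(z)\varphi(1/z)$. Let $b=\lfloor n/2\rfloor$. Consider the monic orthogonal polynomial of degree $b$ for $\Lambda$ if $n$ is even, and for $F\mapsto\Lambda((2-x)F)$ if $n$ is odd.

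For $A$ outside an algebraic set, $A$ is invertible, this polynomial exists, and its roots $x_j$ are simple and different from $\pm2$. The exceptional set is proper, since it does not contain $A=I$. For such generic $A$, Euclidean division gives the Gauss or Gauss–Radau formula

$$
\Lambda(F)=\sum_{j=1}^bw_jF(x_j)+w_0F(2),\qquad F\in\mathcal P_n .
$$

The last term is present only for odd $n$, and the family $(x_j,w_j)$ is invariant under conjugation.

Write $x_j=z_j+1/z_j$. The points $z_j^{\pm1}$, together with $1$ if $n$ is odd, are $n$ distinct points, and the values of $\varphi$ there are coordinates on $\mathcal P_n$. So $A$ is a direct sum of the following blocks, in which $w\ne0$.

| Node | Block | Negative squares | Factor of $\varphi(\zeta)$ cancelling the block |
|---|---|---|---|
| $-2<x<2$ | $w\lvert\varphi(z)\rvert^2$ | $2$ if $w<0$, else $0$ | $(\zeta-z)(\zeta-\bar z)$ |
| $x$ real, $\lvert x\rvert>2$ | $w\varphi(z)\varphi(1/z)$ | $1$ | $\zeta-z$ |
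| $x,\bar x$ non-real | $2\operatorname{Re}\{w\varphi(z)\varphi(1/z)\}$ | $2$ | $(\zeta-z)(\zeta-\bar z)$ |
| $x=2$ | $w\varphi(1)^2$ | $1$ if $w<0$, else $0$ | $\zeta-1$ |

Let $q$ be the product of the factors attached to the blocks which have negative squares. Its degree is the number of negative eigenvalues of $A$, and $A$ is non-negative on the multiples of $q$ in $\mathcal P_n$.

For a general $A$ and $\epsilon>0$, all matrices near $A+\epsilon I$ have at least $n-k$ positive eigenvalues. So $A$ is a limit of generic Toeplitz matrices with at most $k$ negative eigenvalues. Normalize their filters and take a convergent subsequence. The limit has the required property. $\square$

**Proof of Proposition 2.** Restricting a form to a subspace of codimension $d$ lowers its number of positive squares by an amount between $0$ and $d$.

(a) The forms $T_n(\mu)-e^tT_n(\nu)$ and $T_n(|q|^2\mu)-e^tT_n(|q|^2\nu)$ are the restrictions of $T_{n+d}(\mu)-e^tT_{n+d}(\nu)$ to $\mathcal P_n$ and to $q\mathcal P_n$. Their numbers of positive squares thus differ by at most $d$. Exchange $\mu$ and $\nu$, and integrate in $t$.

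(b) By (a), clearing denominators changes $\Delta$ by at most $4d$. We may then assume that $F=f-e^tg$ is a trigonometric polynomial of degree at most $2d$. Let $\omega_j=2\pi j/n$. On $\mathcal P_{n-2d}$, the form $\int|\varphi|^2F$ coincides with the circulant form $n^{-1}\sum_j|\varphi(e^{i\omega_j})|^2F(\omega_j)$. So $N_{f,g}(t)$ is within $2d$ of $\operatorname{card}\{j:F(\omega_j)>0\}$. The set $\{F>0\}$ is the whole circle or a union of at most $2d$ arcs, so this count is within $2d$ of $n\int\mathbb 1_{\{F>0\}}$. Exchanging $f$ and $g$ and integrating in $t$ gives a further error of at most $8d$. $\square$

**Proof of Proposition 3.** (a) We use two classical inequalities for a polynomial $P$ of degree $r$ on an interval $I$ (see Borwein and Erdélyi 1995). Markov's inequality is $\sup_I|P'|\le2r^2|I|^{-1}\sup_I|P|$. Remez's inequality is $\sup_I|P|\le(4|I|/|E|)^r\sup_E|P|$ for $E\subset I$.

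Let $\varphi\in\mathcal P_n$, and consider a grid cell with centre $\omega_0$. With $y=\tan\{(\omega-\omega_0)/2\}$, we have $|\varphi|^2=P(y)/(1+y^2)^{n-1}$, where $\deg P\le2n-2$. The denominator lies in $[1,2]$ on the cell. By Markov's inequality, $\sup_I|\varphi|^2\le Cn^3\int_I|\varphi|^2$ for every cell $I$, and hence for every union $I$ of cells.

Let $g\in G_{D,r}$. For each piece $I$, put $M_I=\sup_Ig$, and normalize $g$ so that $\max_IM_I=1$. For some $b=b(r)$,

$$
\int_I|\varphi|^2g\ge n^{-b}M_I\int_I|\varphi|^2,\qquad\int_I|\varphi|^2\ge n^{-bn}\int_0^\pi|\varphi|^2. \tag{17}
$$

For the first bound, Remez's inequality shows that $g\ge2n^{-b}M_I$ outside a subset of $I$ of measure $cn^{-3}$, and this subset carries at most half of $\int_I|\varphi|^2$. The second bound follows from Lagrange interpolation at $n$ equispaced points of one cell, whose mutual distances are at least $cn^{-2}$.

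Define $g^*=0$ on the pieces with $M_I<n^{-bn-b-2}$. On the other pieces, choose a polynomial $g^*$ with $g\le g^*\le g+n^{-b-2}M_I$. On these pieces, $\lfloor\ln M_I\rfloor$ takes at most $C(r)n\ln n$ values, so a list of $n^{C(r)}$ polynomials for each interval suffices. This gives at most $n^{C(r)D}$ functions $g^*$. By (17), $\int|\varphi|^2|g-g^*|\le2n^{-2}\int|\varphi|^2g$ for all $\varphi$, whence $\Delta(g,g^*)\le1$.

(b) Up to a constant, $g$ is a product of $2d$ factors $|1-ze^{i\omega}|^{\pm2}$ with $|z|\le1$. Replace each $z$ by $(1-n^{-4})z$, and round its real and imaginary parts towards zero to multiples of $n^{-4}$. This commutes with conjugation, moves $z$ by at most $3n^{-4}$, and places it in the open disc. It produces at most $n^{Cd}$ functions.

The set where some $|1-ze^{i\omega}|\le6n^{-2}$ has measure at most $Cd/n^2$. Outside it, $\ln g$ changes by at most $Cd/n^2$. This proves the first assertion, and the second follows from Proposition 2(b). $\square$

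**Proof of Lemma 5.2.** Put $f=u^2w$ and $g=v^2w$. Let $(\varphi_j)$ be a basis of $\mathcal P_n$ which is orthonormal for $f+g$ and orthogonal for $f$. The relative eigenvalues satisfy $b_j:=\int|\varphi_j|^2(g-f)=(\lambda_j-1)/(\lambda_j+1)$, and $\min(1,\ln^2\lambda_j)\le5b_j^2$. By the Cauchy–Schwarz inequality,

$$
\Delta(f,g)\le5\int K\frac{(f-g)^2}{f+g}\le10\int Kw\,(u-|v|)^2,\qquad K=\sum_j|\varphi_j|^2 .
$$

Now $K(\omega)$ is the supremum of $|\varphi(e^{i\omega})|^2/\int|\varphi|^2(f+g)$ over complex polynomials of degree less than $n$, and $f+g\ge w$. So it suffices to show that $F=|\varphi|^2w$ satisfies $\sup F\le Cn\int F$. This Nikolskii-type inequality is known (Erdélyi *et al.* 1992), and here is a proof.

On the circle, $F(z)=a\prod_j|1-\zeta_jz|^{t_j}$, with $|\zeta_j|\le1$, $t_j\ge0$ and $\sum t_j\le4n$. This expression is subharmonic in the disc. For $\tau=1-1/(2n)$ and $|z|=1$, we have $|1-\tau\zeta_jz|\ge\tau|1-\zeta_jz|$. Bounding the Poisson kernel gives

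$$
F(z)\le\tau^{-4n}F(\tau z)\le\tau^{-4n}\frac2{1-\tau}\int F\le Cn\int F .\qquad\square
$$

**Proof of Lemma 5.3.** We use two published results.

- For $\gamma>1/p-1/2$, the unit ball of $\mathcal B_{\gamma,p,\infty}$ can be covered by $e^d$ balls of $L_2$ with radius $C(\gamma,p)d^{-\gamma}$ (Birman and Solomjak 1967; Birgé and Massart 2000).
- For $\gamma_0>0$ and $1/\tau=\gamma_0+1/2$, every function in the unit ball of $\mathcal B_{\gamma_0,\tau,\tau}$ lies within $L_2$-distance $C(\gamma_0)d^{-\gamma_0}$ of a rational function of $e^{i\omega}$ of degree at most $2d$. This is the theorem of Pekarskii (1986), applied to the analytic and anti-analytic parts.

In each ball of the covering, pick one even real $u$ with $\|u\|_{\gamma,p}\le1$, if there is one. Take $\gamma_0\in(1/p-1/2,\gamma)$, so that $\tau<p$. By (14), the quasi-norm of $u_d^+$ in $\mathcal B_{\gamma_0,\tau,\tau}$ is at most $C(\gamma,p)d^{\gamma_0-\gamma}$. Hence $u_d^+$ has a rational approximation with error $C(\gamma,p)d^{-\gamma}$. Add $u_d^-$, take the real part, and symmetrize in $\omega$. The error does not increase, and the degree is at most $Cd$. $\square$

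**Proof of Lemma 5.4.** This is an approximation of the type introduced by Newman (1964). The cases $\theta=0,1$ are trivial. Otherwise,

$$
y^\theta=\frac{\sin\pi\theta}\pi\int_0^\infty\frac y{y+t}\,t^{\theta-1}dt .
$$

Let $L=\lceil C\ln n\rceil$. Replace $y/(y+t)$ by $1$ for $t\le2^{-L}$, and by $y/t$ for $t\ge2^L$. For $C$ large enough, the relative errors are at most $n^{-2}$.

On each of the $2L$ remaining dyadic intervals, use the $L$-point Gauss rule for the weight $t^{\theta-1}$. This rule has positive weights and is exact in degree $2L-1$. The Taylor polynomial of that degree of $t\mapsto1/(y+t)$ at the midpoint has relative error at most $9^{-L}$ on the interval. So the rule has relative error at most $3\cdot9^{-L}\le n^{-2}$. All contributions are positive, and their sum has the required form. $\square$
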